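# How Long Can Stable Irregular Activity Last in Inhibitory Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahnke, Memmesheimer and Timme argued that irregular activity in inhibitory networks with delays is stable and ends on a periodic orbit. Their argument models the margins between events by a Poisson process, and its convergence rate deteriorates rapidly with the network size $N$. We replace the Poisson hypothesis by small quenched disorder in the parameters and obtain quantitative theorems. We first consider leaky integrate-and-fire networks with random weights, short random delays and a coupling matrix that is nearly uniform in operator norm. They include balanced random networks of degree at least $C\ln^4N$. Along mostly asynchronous trajectories of low rate, perturbations decay at a rate independent of $N$, and the stability radius is at least $N^{-O(1)}$ with high probability. Almost surely all these trajectories converge to stable periodic orbits. With probability at least $1-N^{-N}$, the transients, the periods and the number of these orbits are at most $\exp(O(N\ln N))$. For the number of orbits, the order $N\ln N$ is optimal. For general concave neurons on any strongly connected graph, with random thresholds, resets and delays, we prove a weaker explicit bound for all trajectories with a given bound on the inter-spike intervals.

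*Keywords:* balanced state, irregular activity, stability, transients, periodic orbits, quenched disorder

## I. Introduction

In the balanced state, strong excitatory and inhibitory inputs nearly cancel, and neurons fire irregularly at low rates (van Vreeswijk and Sompolinsky, 1996; Brunel, 2000). Such activity need not be chaotic. Globally coupled inhibitory networks tend to periodic orbits (Jin, 2002). Simulations of diluted networks show irregular but stable transients whose length grows exponentially with $N$ (Zillmer et al., 2006, 2009).

Jahnke et al. (2008, 2009) gave an analytical account for arbitrary delays and strongly connected topology. They proved that spike receptions average perturbations, so that nearby trajectories in which all neurons stay active approach each other as long as their events keep the same order. They concluded that generic trajectories are asymptotically stable and converge to periodic orbits. Two points remained open. First, the preservation of the order was derived by treating the margins between events as independent exponential variables, although the dynamics is deterministic. Second, at fixed coupling strength the guaranteed contraction rate is at most $e^{-cN^2}$, which is too small to account for the observed scales. Monteforte and Wolf (2012) found numerically that the nontrivial Lyapunov exponents approach minus the inverse membrane time constant at large degree. They also found that stable "flux tubes" around trajectories shrink only as a power of $N$. Puelma Touzel and Wolf (2017) developed a statistical theory of these tubes.

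The rigorous results on periodicity of spiking networks that we know of are qualitative. They concern discrete time (Cessac, 2008) or networks without delays (Catsigeras et al., 2008; Catsigeras and Guiraud, 2010). For abstract piecewise contractions, generic periodicity was proved by Nogueira et al. (2013) in one dimension, and by Jain and Liverani (2024) and Gaivão and Pires (2024) in higher dimensions under further hypotheses. Chazelle (2012) treated piecewise linear averaging systems. From this literature we take the idea of moving the discontinuities while keeping the smooth branches fixed, and of weighing the number of itineraries against the contraction.

In this article we make no statistical assumption on margins. The parameters are drawn once from small intervals, and the dynamics is then deterministic.

Theorem 1 concerns leaky integrate-and-fire networks with short delays and nearly uniform coupling in operator norm. It covers trajectories that are mostly asynchronous and have low rate, in a time-averaged sense. It gives an $N$-independent contraction rate, which can be taken arbitrarily close to the inverse membrane time constant if there are no synchronous volleys. It also gives a polynomial stability radius, and the bound $N^{CN}$ on transients, periods and the number of attractors. This bound is within a factor $\ln N$ in the exponent of the growth seen in simulations. We show that $(N-1)!$ attractors can occur under the same hypotheses.

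Theorem 2 covers the full class of neurons, topologies and active trajectories of Jahnke et al. (2009), with random thresholds, resets and delays. It needs no condition on rates or synchrony, and it gives a weaker but explicit bound.

## II. Network model

We consider $N\ge2$ neurons with potentials
$$\frac{d}{dt}V_i=f_i(V_i)+\sum_{j}\sum_k\varepsilon_{ij}\,\delta(t-t_{jk}-\tau_{ij}).\tag{1}$$
There are $E$ synapses, at most $K$ onto any neuron. Each has $\varepsilon_{ij}<0$ and $0<\tau_{\min}\le\tau_{ij}\le\tau_{\max}$. As in Jahnke et al. (2009), $f_i$ is smooth with $f_i>0>f_i'$ up to the threshold. We write $V_i=U_i(\phi_i)$, where $U_i$ is the free solution through $0$ and the phase $\phi_i\in(-\infty,\phi_{\Theta,i}]$ grows at unit speed (Mirollo and Strogatz, 1990). We continue $U_i$ to $\mathbb R$ with $U_i'>0>U_i''$. An arriving spike acts by $H_{ij}(\phi)=U_i^{-1}(U_i(\phi)+\varepsilon_{ij})$, so that $H_{ij}(\phi)<\phi$ and $0<H_{ij}'<1$.

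At $\phi_{\Theta,i}$ the neuron fires and is reset to the phase $s_i$. A nonzero $s_i$ amounts to translating $f_i$ and the threshold. The free periods $T_i=\phi_{\Theta,i}-s_i$ are at least $T_{\min}>0$. A firing precedes a simultaneous arrival, and simultaneous arrivals are processed in a fixed order.

A trajectory $X$ starts at time $0$. Its initial state consists of the phases and the emission times of the *initial spikes*, those sent in $[-\tau_{\max},0)$. Consecutive spikes of a neuron, including the one scheduled next, are at least $T_{\min}$ apart. Hence each neuron has at most $d=\lceil\tau_{\max}/T_{\min}\rceil$ initial spikes. We write $X_t$ for $X$ restarted at time $t$. A *perturbation of size $\eta$* changes the phases and emission times by at most $\eta$ and leaves the same spikes in transit. Asymptotic stability is understood up to a shift in time.

A spike $a$ of neuron $i$ sent at time $t_a$ receives the *stamp* $x_a=t_a-s_i$. The variable $v_i=t+T_i-\phi_i(t)$ is the stamp that the next spike would have without further input. It is constant between events and grows by $T_i$ at a firing. Put $\hat\tau_{ij}=\tau_{ij}+s_j$. A spike $b$ of neuron $j$ arrives at time $r=x_b+\hat\tau_{ij}$ and acts by
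$$v_i\mapsto r+T_i-H_{ij}(r+T_i-v_i).\tag{2}$$
It arrives before the scheduled firing exactly if
$$v_i-x_b>w_{ij}:=\hat\tau_{ij}-s_i.\tag{3}$$

We use two kinds of disorder, each of width $\sigma\le1$.

**Neuronal disorder.** The $U_i$ and $\varepsilon_{ij}$ are arbitrary and fixed. All $s_i$, $\phi_{\Theta,i}$ and $\tau_{ij}$ are independent and uniform on given intervals of length $\sigma$. A *family* consists of the networks with prescribed $T_i$ and $\hat\tau_{ij}$. It is parametrized by $s=(s_i)$.

**Synaptic disorder.** The neurons are leaky integrate-and-fire neurons, $f_i(V)=I_i-V$, with fixed $I_i>1$, threshold $1$ and $s_i=0$. Time is thus measured in membrane time constants, and stamps are emission times. All $\ln|\varepsilon_{ij}|$ and $\tau_{ij}$ are independent and uniform on given intervals of length $\sigma$, where $\sigma\le\tau_{\min}$ and $\sigma<T_{\min}$. The arrival of $b$ and the firing of $a$ act by
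$$e^{v_i}\mapsto e^{v_i}+q_{ij}e^{t_b},\qquad e^{v_i}\mapsto e^{v_i}+\theta_ie^{t_a},\qquad q_{ij}=\frac{|\varepsilon_{ij}|e^{\tau_{ij}}}{I_i-1},\quad\theta_i=\frac1{I_i-1}.\tag{4}$$
Such exponential variables were used by Jin (2002). A *family* consists of the networks with a prescribed matrix $Q=(q_{ij})$. It is parametrized by $w_{ij}=\tau_{ij}$.

In both cases the updates are identical throughout a family, and only the $w_{ij}$ vary. The parameter sets that we estimate below are projections of Borel sets, hence Lebesgue measurable.

For each synapse we form a binary word $\omega_{ij}$. In temporal order, it has a $0$ for each arrival from $j$, including those of initial spikes, and a $1$ for each firing of $i$ at a time $t\ge0$. One further $1$, the *marker*, separates negative from nonnegative times. These words, together with the number of initial spikes of each neuron, form the *pattern* of $X$. The pattern ignores the order of unrelated events. The *transient* has ended by time $t$ if, for some $p>0$, the trajectories $X_t$ and $X_{t+p}$ have the same pattern and a spike occurs in $[t,t+p)$.

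## III. Results

### A. Lyapunov stability and changes of the pattern

We first recall the averaging principle of Jahnke et al. (2009), in a form that does not require equal event orders. We then show that two nearby trajectories can separate only at a near equality in (3).

For a finite set $S$ of presynaptic spikes, let $F_i(v;S)$ be the result of applying (2) to $v$ for all $b\in S$ in order of arrival, ignoring the threshold. This function is the same throughout a family, because the order is prescribed by $\hat\tau$ under neuronal disorder and is irrelevant in (4). It is continuous, because simultaneous updates commute. Each update increases $v$ and has the positive partial derivatives $H'_{ij}$ and $1-H'_{ij}$. Therefore:

* **(F1)** Changing $v$ and the stamps in $S$ changes $F_i$ by a convex combination of these changes.
* **(F2)** $F_i$ increases strictly when $S$ is enlarged.

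We identify spikes of different trajectories by their neuron and serial number. Let $S_a$ be the set of inputs received in the interval that ends with the spike $a$. Then $x_a=F_i(v;S_a)$, where $v$ is the preceding stamp plus $T_i$, or $v_i(0)$ for the first spike. The preceding spike and the members of $S_a$ are the *parents* of $a$.

If we keep the sets $S_a$ of $X$ but change the *initial stamps* (the $v_i(0)$ and the stamps of the initial spikes), this recursion defines *forced stamps along $X$*. By (F1), an initial change of at most $\eta$ shifts every forced stamp by at most $\eta$.

Let $X$ and $X'$ belong to one family and have the same initial spikes and the same spikes in transit. A spike is *common* if it is initial, or if it occurs in both trajectories with the same input set and all its parents are common. The stamp of a common spike in $X'$ is its forced stamp along $X$, and vice versa. The patterns agree exactly if all spikes are common.

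A *cell* of radius $\eta\le\tau_{\min}/8$ prescribes the numbers of initial spikes, confines the initial stamps to within $\eta$ of a center, and confines $s$ to within $\eta$ of some $\bar s$. The *reference time* $\bar t_a$ of a spike of neuron $i$ is $\bar s_i$ plus its stamp forced from the center. Within a family it depends only on the cell and the pattern, and $|\bar t_a-t_a|\le2\eta$.

**Lemma 1.** *Let $X$ and $X'$ as above lie in one cell and have different patterns. Let $a$ have the least reference time among the non-common spikes of both. Name the trajectories so that $a$ belongs to $X$, and let $i$ be its neuron. Then there are a synapse $ij$, a common spike $b$ of $j$ and a position $n$ with the following properties.*

*(i) The words $\omega_{ij}$ and $\omega'_{ij}$ agree before position $n$. The $n$th letter is the firing $a$ in $X$ and the arrival of $b$ in $X'$. In $X$, the spike $b$ is sent before $a$.*

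*(ii) Let $S_0$ be the set of inputs that precede $b$ in this inter-spike interval of $X'$. Then $S_0\subset S_a$, all parents of $a$ are common, and $g=F_i(v;S_0)-x_b$ satisfies*
$$g(X)\le w_{ij}(X),\qquad g(X')>w_{ij}(X').$$

*Proof.* The parents of $a$ have smaller reference times than $a$, so they are common. Let $S'$ be the possibly infinite set of inputs in the corresponding interval of $X'$. If $S'=S_a$, then $a$ is common. If $S'\subsetneq S_a$, then (F2) gives a non-common spike of $X'$ with smaller reference time. Hence there is a first input $b\in S'\setminus S_a$, and $S_0\subset S_a$.

In $X'$, the spike $b$ arrives before the scheduled firing. By (F1) and (F2), that firing is scheduled no later than $\bar t_a+2\eta$. Thus
$$\bar t_b<\bar t_a+4\eta-\tau_{\min}\le\bar t_a-4\eta .$$
So $b$ is common, and it is sent before $a$ in $X$. All earlier intervals of $i$ have the same inputs in both trajectories, and $b\notin S_a$. Hence $b$ does not arrive before $a$ in $X$. This gives $g(X)\le x_a-x_b\le w_{ij}(X)$, and the other inequality is (3). Spikes on one synapse arrive in their order of emission, which gives (i). ∎

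### B. Asymptotic stability

**General networks.** Call $X$ *$T$-active* if every neuron fires in every interval $[t,t+T)$, $t\ge0$. Put $R=T+\tau_{\max}$. Consider neuronal disorder on a strongly connected graph. Then there are $A\ge1$ and $\lambda>0$, uniform over the networks and their $T$-active trajectories, with the following property. After an initial change of size $\eta\le R$, and for $t\ge R$,
$$\text{the forced shifts of all spikes sent from time }t-R\text{ on lie in an interval of length }A\eta e^{-\lambda t}.\tag{5}$$
This is the contraction estimate of Jahnke et al. (2009). Appendix A adapts its proof to patterns.

**Balanced networks.** Under synaptic disorder we can obtain a much better rate. The state variables at time $t$ are the $e^{v_i}$ and the $e^{t_b}$ of the spikes sent in $[t-\tau_{\max},t)$. By (4), the forced evolution is linear with nonnegative coefficients. The ratios of forced to actual variables therefore evolve by stochastic matrices that depend only on $X$.

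Let $\delta_X(t)$ be the least constant such that the spread (maximum minus minimum) of these ratios at time $t$ is at most $\delta_X(t)$ times their initial spread. Then $\delta_X\le1$ and $\delta_X(t+t')\le\delta_X(t)\,\delta_{X_t}(t')$. After an initial change of size $\eta\le1/2$, a difference $v_i-t_b$ at time $t$ changes by at most
$$\delta_X(t)\,(e^{2\eta}-1)\le4\eta\,\delta_X(t).\tag{6}$$

Suppose that, for some $q>0$ and $\kappa\le1$,
$$\Big\|Q-\frac qN\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le\kappa,\qquad\max_i\theta_i\le\kappa,\tag{7}$$
where $\|\cdot\|$ is the Euclidean operator norm. This allows sparse networks. Take the balanced scaling $I_i=I_0\bar K^{1/2}$ and $|\varepsilon_{ij}|=J\bar K^{-1/2}e^{O(\sigma)}$, with delays of the order of the free period. Let all degrees be $O(\bar K)$, and let the adjacency matrix be within $O(\bar K^{1/2})$ of $(\bar K/N)\mathbf 1\mathbf 1^{\mathsf T}$. Then (7) holds with $q=J/I_0$ and $\kappa=O(\bar K^{-1/2})$. Directed random graphs of mean degree $\bar K\ge\ln^4N$ have these properties with high probability (see Bandeira and van Handel, 2016).

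A *volley* is a set of more than $N/(8q)$ spikes sent within a time $\tau_{\max}$.

**Proposition 1.** *Assume (7) and $v_i(0)\le D$ for all $i$. Suppose that $[0,\ell)$, with $\ell\ge\tau_{\max}$, contains no volley and at most $m\ge1$ spikes of each neuron, where $\kappa m(4+\log_2(mN))\le1/4$. With $\Gamma=1+q+\sqrt N$,*
$$\delta_X(\ell)\le6\,\Gamma\,m^{3/2}N^{1/2}\,(e^D+d\Gamma)\,e^{\tau_{\max}-\ell}.\tag{8}$$

*Proof.* We may assume that the initial ratios lie in $[0,1]$. For each variable put $Z=(\text{forced value})-c\cdot(\text{actual value})$. Choose $c\in[0,1]$ so that $\sum_aZ_a=0$, where $a$ runs over the spikes in $[0,\ell)$. Order these spikes in time. By (7), $\theta_i+\sum_jq_{ij}\le\Gamma$. By (4), the vector $Z=(Z_a)$ satisfies
$$Z=\xi+\frac qN\mathsf LZ+(\mathsf E_1+\mathsf E_2-\mathsf E_3)Z.$$
Here $\xi$ collects the initial data, so $|\xi_a|\le\Xi:=e^D+d\Gamma$. The matrix $\mathsf L$ has ones strictly below the diagonal and zeros elsewhere. To describe the other matrices, let $\hat Q_{ab}=q_{ij}$ when $a$ is a spike of $i$ and $b$ is a spike of $j$. Each neuron occurs at most $m$ times, so $\|\hat Q-(q/N)\mathbf 1\mathbf 1^{\mathsf T}\|\le\kappa m$.

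1. $\mathsf E_1$ accounts for earlier spikes of the same neuron. It is a direct sum of blocks of size at most $m$ with entries in $[0,\kappa]$. Hence $\|\mathsf E_1\|\le\kappa m$.
2. $\mathsf E_2$ is the strictly lower triangular part of $\hat Q-(q/N)\mathbf 1\mathbf 1^{\mathsf T}$. Repeated halving of the index set writes it as a sum of $\lceil\log_2(mN)\rceil$ direct sums of submatrices (cf. Kwapień and Pełczyński, 1970). Hence $\|\mathsf E_2\|\le\kappa m(1+\log_2(mN))$.
3. $\mathsf E_3$ consists of the entries $\hat Q_{ab}$ for which $b$ precedes $a$ but has not yet arrived. Cut time into intervals of length $\tau_{\max}$. Then $\mathsf E_3$ is nonnegative and is dominated entrywise by the diagonal and first subdiagonal blocks of $\hat Q$. As there is no volley, each block has norm at most $\kappa m+1/8$. Hence $\|\mathsf E_3\|\le2\kappa m+1/4$.

The three norms sum to at most $1/2$. The mean-field term is not small, but it has a sign:
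$$2\langle Z,\mathsf LZ\rangle=\Big(\sum_aZ_a\Big)^2-\|Z\|^2\le0.$$
Taking the scalar product with $Z$ gives $\|Z\|\le2\|\xi\|\le2\sqrt{mN}\,\Xi$. By (4), every state variable at time $\ell$ then has $|Z|\le3\Gamma m\sqrt{mN}\,\Xi$. Its actual value is at least $e^{\ell-\tau_{\max}}$, and (8) follows. ∎

### C. Margins

We now prove a bound on margins that takes the place of the Poisson hypothesis. In this subsection and the next, the disorder is synaptic and the topology is arbitrary.

Consider a letter of $\omega_{ij}$ after the marker. Just before the corresponding event, let $b$ be the first spike in transit on this synapse. The *gap* of the letter is $g=v_i-t_b$, and its *margin* is $|g-\tau_{ij}|$. If no spike is in transit, the margin is infinite.

For $\eta\le\min(\tau_{\min}/8,1/4)$ we have:

* **(M)** If a perturbation of size $\eta$ changes the pattern of $X$, then some letter of $X$, at some time $t$, has margin at most $4\eta\,\delta_X(t)$.

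Indeed, take the letter of the unperturbed trajectory that Lemma 1 provides. Its gap and its forced gap lie on opposite sides of $\tau_{ij}$, by part (ii) and, if the letter is a firing, by (F2). Now apply (6).

Let $m(t)$ be the largest number of spikes that one neuron sends in $[0,t]$. For $B\ge1$ and $\rho>2$, call $X$ *$(B,\rho)$-contracting* if $\delta_X(t)\le B\rho^{-2m(t)}$ for all $t\ge0$. A letter at time $t$ has position $n\le d+1+2m(t)$. Along such a trajectory, therefore,
$$8\,\delta_X(t)\le B'(\rho-2)\rho^{-n},\qquad B':=\frac{8B\rho^{d+1}}{\rho-2}.\tag{9}$$

**Proposition 2.** *Fix an initial state. The probability that the $n$th letter of $\omega_{ij}$ has margin at most $\mu$ is at most $4K2^n\mu/\sigma$. For $\eta\le\min(\tau_{\min}/8,1/4)$, the probability that the trajectory is $(B,\rho)$-contracting and that some perturbation of size $\eta$ changes its pattern is at most $4EKB'\eta/\sigma$.*

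*Proof.* Fix $Q$ and all delays except $\tau_{ij}$. Consider two values $\tau,\tau'$ of this delay that produce the same first $n$ letters of $\omega_{ij}$, where the $n$th letter follows the marker. If the two patterns differ, apply Lemma 1 with $\eta=0$. Then $g(X)=g(X')$, so the synapse in the lemma must be $ij$. Hence the earliest non-common spike, if there is one, comes after the $n$th letter in its trajectory. It follows that the spike $b$ and the spikes of $i$ up to this letter are common and have equal times.

If the letter is a firing, the two gaps are therefore equal. Suppose it is an arrival. All inputs that precede it in either trajectory were sent by time
$$t_b+\max(\tau,\tau')-\tau_{\min}\le t_b+\min(\tau,\tau'),$$
so they are common as well. The two sets of preceding inputs are thus nested. As $\sigma<T_{\min}$, they differ by at most one spike on each of the other synapses onto $i$. So the gap takes at most $K$ values for each choice of the first $n$ letters.

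The values of $\tau_{ij}$ with margin at most $\mu$ consequently have measure at most $2\mu K2^n$. The pair $(\ln q_{ij},\tau_{ij})$ has density at most $\sigma^{-2}$, and $\ln q_{ij}$ ranges over an interval of length $2\sigma$. This proves the first claim. For the second, use (M) and (9), put $\mu=\eta B'(\rho-2)\rho^{-n}/2$, and sum over $n$ and over the synapses. ∎

### D. The number of spike patterns

Proposition 2 treats one initial state at a time. We now count the infinite patterns of all initial states together. The idea is that two different patterns of one cell can occur only for nearly disjoint sets of delays. Small translations, read off from the patterns, make these sets exactly disjoint.

**Proposition 3.** *Let $M$ be the number of patterns of $(B,\rho)$-contracting trajectories with all $v_i(0)\le D$. With $\eta=\min\{\tau_{\min}/8,\ 1/4,\ \sigma/(2EB')\}$, its expectation satisfies*
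$$\langle M\rangle\le3\Big(2+\frac{D+\tau_{\max}}{\eta}\Big)^{N(d+1)}.\tag{10}$$

*Proof.* The power in (10) bounds the number of cells of radius $\eta$ needed to cover the initial states. Fix one cell and one family. The delays then range over a box $\prod J_{ij}$.

For $t>0$, *truncate* a pattern as follows. Keep the markers and the letters $1$ of spikes with reference time below $t$. Replace all other letters by $0$, and pad finite words with zeros. There are finitely many truncations $\omega$. Let $\mathcal I(\omega)$ be the set of delay vectors for which $\omega$ comes from a contracting trajectory in the cell. Define
$$\psi_{ij}(\omega)=B'\eta\,(\rho-1)\sum_{n\ge1}\omega_{ij,n}\,\rho^{-n}\in[0,B'\eta].$$
We claim that the sets $\mathcal I(\omega)+\psi(\omega)$ are pairwise disjoint.

Let $X$ and $X'$, with delays $\tau$ and $\tau'$, have truncations $\omega\ne\omega'$. We show that, possibly after exchanging them, some truncated words first differ at a position $n$ with $\omega_{ij,n}=1$, $\omega'_{ij,n}=0$ and
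$$\tau'_{ij}-\tau_{ij}<B'\eta(\rho-2)\rho^{-n}.\tag{11}$$

Suppose first that the spikes initially in transit differ on some synapse. Then at a position $n\le d+1$, one word has the marker and the other has the arrival of an initial spike $b$. Thus $t_b+\tau_{ij}\ge0>t'_b+\tau'_{ij}$. This gives $\tau'_{ij}-\tau_{ij}<2\eta$, which implies (11).

Otherwise some non-common spike has reference time below $t$. Hence the truncation keeps the spike $a$ of Lemma 1, and in both trajectories it keeps all earlier spikes of that neuron. Part (i) gives the position $n$, and part (ii) gives $\tau'_{ij}-\tau_{ij}<g(X')-g(X)$. The initial stamps differ by at most $2\eta$, so (6) and (9), applied along $X'$, yield (11).

On the other hand,
$$\psi_{ij}(\omega)-\psi_{ij}(\omega')\ge B'\eta(\rho-1)\Big(\rho^{-n}-\sum_{k>n}\rho^{-k}\Big)=B'\eta(\rho-2)\rho^{-n}.$$
Thus $\tau+\psi(\omega)\ne\tau'+\psi(\omega')$, which proves the claim. It follows that
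$$\sum_\omega\operatorname{vol}\mathcal I(\omega)\le\prod\big(|J_{ij}|+B'\eta\big).$$

Now multiply by $\sigma^{-2E}$ and integrate over the $\ln q_{ij}$. The expected number of truncations in the cell is at most $(1+2B'\eta/\sigma)^E\le3$, for every $t$. By Lemma 1, different patterns have different truncations for all large $t$. Fatou's lemma completes the proof. ∎

### E. Convergence to periodic orbits

If there are only finitely many patterns, a trajectory must repeat one. We first show what such a repetition implies.

**Lemma 2.** *Suppose that $X$ and $X_p$ have the same pattern and that a spike occurs in $[0,p)$. Suppose also that forced shifts contract exponentially along every $X_t$, in the sense of (5) for $T$-active $X$ or in the sense of $\delta_{X_t}$. Then the spike trains converge exponentially to periodic trains. Their period is at most $p$ plus the largest difference between the initial stamps of $X$ and $X_p$.*

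*If, in addition, perturbations of $X_t$ of some fixed size preserve the pattern for all large $t$, then the limit is an asymptotically stable periodic orbit.*

*Proof.* Let neuron $i$ fire $p_i$ times in $[0,p)$, and let $x_{i,k}$ be its $k$th stamp. The stamps of $X_p$ are forced stamps along $X$. Hence the differences $x_{i,k+p_i}-x_{i,k}$, and the corresponding differences of the $v_i$, converge exponentially to one constant $P$. By (F1), $P$ obeys the stated bound.

Each neuron fires equally often in $X$ and $X_p$. So a neuron with $p_i\ge1$ fires infinitely often, and $P\ge T_{\min}$. A neuron with $p_i=0$ can then fire only finitely often. For $p_i\ge1$, the sequence $x_{i,k+lp_i}-lP$ converges exponentially as $l\to\infty$. This proves the first claim.

Choose $t_0$ so that neither $t_0$ nor $t_0-\tau_{\max}$ is an event time of the limit. The states at times $t_0+lP$ then converge exponentially to a state $z$. For large $l$, the state $z$ and all states near it are small perturbations of $X_{t_0+lP}$, and so they share its pattern. By (F1), the spike times starting from $z$ are the uniform limit of those of $X_{t_0+lP}$. The trajectory from $z$ is thus periodic. Nearby trajectories stay close to it by (F1), and they converge to it by the contraction. ∎

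**Balanced networks.** Fix an integer $C_0\ge1$ and numbers $\nu>0$, $\beta\ge0$, $C_1>0$. Divide time into windows $[l\ell,(l+1)\ell)$, $l\ge0$, of length $\ell=C_1\ln N$. Let $m_l$ be the largest number of spikes of one neuron in window $l$. We call a trajectory *low-rate* if $v_i(0)\le C_0\ln N$ for all $i$ and if, for every $k\ge C_0$,
$$\sum_{l<k}m_l\le\nu\ell k,\qquad\text{and at most }\beta k\text{ of the first }k\text{ windows contain a volley.}\tag{12}$$
These are conditions on time averages. They allow occasional bursts and silent neurons.

**Theorem 1.** *Let $\nu\ln4+\beta<1$ and $0<\lambda<1-\beta$. For every sufficiently large $C_1$ there are $c,C>0$, independent of $N$, with the following property. Consider synaptic disorder with $1/\sigma\le N^{C_0}$ and $\tau_{\max}\le C_0T_{\min}$. Assume that all networks in its support satisfy (7) with $q\le N^{C_0}$ and $\kappa\le c/\ln^2N$.*

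*(a) Every low-rate trajectory has $\delta_X(t)\le N^Ce^{-\lambda t}$.*

*(b) For every initial state and every $\eta>0$, the probability that the trajectory is low-rate and that some perturbation of size $\eta$ changes its pattern is at most $N^C\eta$. In particular, almost surely this trajectory is asymptotically stable if it is low-rate.*

*(c) Almost surely, every low-rate trajectory converges exponentially to an asymptotically stable periodic orbit. With probability at least $1-N^{-N}$, the number of low-rate patterns, the number of these orbits, and all their transients and periods are at most $N^{CN}$.*

*Proof.* Choose $\rho>2$ and $\alpha>0$ with
$$3\alpha\le1-\beta-2\nu\ln\rho,\qquad2\alpha\le1-\beta-\lambda .$$
The hypotheses give $d\le C_0$, $\tau_{\max}\le C_0$ and $T_{\min},\tau_{\min}\ge N^{-C_0}$. By (4), a low-rate trajectory satisfies
$$e^{v_i(t)-t}\le N^{C_0}+1+\theta_i+\frac{\Gamma}{1-e^{-T_{\min}}}\le e^D$$
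at all times, where $D=C_2\ln N$ and $C_2$ depends only on $C_0$.

Call a window *good* if it contains no volley and $m_l\le\nu\ell/\alpha$. Take $C_1$ large and then $c$ small. Then $\ell>D+\tau_{\max}$, so every window contains a spike. Moreover, Proposition 1 shows that every good window contracts the spread by the factor $e^{-(1-\alpha)\ell}$. By (12), at least $(1-\alpha-\beta)k$ of the first $k\ge C_0$ windows are good. This proves (a), and also exponential contraction along every $X_t$.

Now put
$$\Sigma_k=\sum_{l<k}\big[(1-\alpha)\ell\,\mathbf 1_{\{l\text{ good}\}}-2m_l\ln\rho\big].$$
The increments are at most $\ell$, and $\Sigma_k\ge\alpha\ell k$ for $k\ge C_0$. Hence $\Sigma_k\ge-C_0\ell$ for all $k$. For $t$ in window $k$,
$$\delta_X(t)\,\rho^{2m(t)}\le\exp(\ell-\Sigma_{k+1}).\tag{13}$$
So $X$ is $(B,\rho)$-contracting with $B=e^{(C_0+1)\ell}=N^{O(1)}$. Proposition 2 gives (b); for larger $\eta$ the bound is trivial. Proposition 3 gives $\langle M\rangle\le N^{O(N)}$. Thus $M$ is almost surely finite, and $M\le N^{O(N)}$ with probability at least $1-N^{-N}$.

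Next we select restarting times as in the lemma of Pliss (1972). For $r=0,1,\dots$, let $k_r$ be the last $k$ with $\Sigma_k\le r\ell$. These indices increase strictly, $k_r\le C_0+r/\alpha$, and $\Sigma_k\ge\Sigma_{k_r}$ for all $k\ge k_r$. By (13) for the restarted trajectory, every $X_{k_r\ell}$ is $(B,\rho)$-contracting. Two of the first $M+1$ of them have the same pattern. The transient is therefore at most $\ell(C_0+M/\alpha)$. The first part of Lemma 2 gives periodic limit trains, whose period exceeds this bound by at most $\ell$.

It remains to exclude vanishing margins in the limit. Fix $Q$. In a repeating pattern each word is eventually periodic or finite, so there are countably many such patterns. By the contraction, a pattern determines the limit trains $t^*_{j,k}$ up to a common shift, independently of the delays. The gap of a late letter depends on its spike $b$ and on how many spikes of each neuron have acted on $i$. Up to shifts by whole periods, there are finitely many choices for these data. By (4), every accumulation point of the gaps therefore has the form
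$$\ln\Big(\theta_i\sum_{k\le n_0}e^{t^*_{i,k}}+\sum_jq_{ij}\sum_{k\le n_j}e^{t^*_{j,k}}\Big)-t^*_b$$
with integers $n_0,n_j$. These numbers lie in a countable set that depends only on $Q$. Almost surely no delay lies in this set.

The margins of each low-rate trajectory are then bounded away from zero at late times. By (M), the second part of Lemma 2 applies. Trajectories with equal patterns have the same limit orbit, so there are at most $M$ orbits. ∎

**General networks.** Without a bound on the rates, contraction may be too slow for the translation argument. Appendix B instead reduces the number of patterns over a sequence of growing time scales and proves the following.

**Theorem 2.** *Consider neuronal disorder on a strongly connected graph, with time scaled so that $T_{\min}=1$. Fix $T\ge1$, and let (5) hold with $\lambda\le1$. Let $\Omega$ be an upper bound for $N$, $T$, $\tau_{\max}$, $1/\tau_{\min}$, $\ln(1/\sigma)$, $\ln A$ and $1/\lambda$. For $u\ge1$ put*
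$$\Lambda=u\,\Omega^{CK/\lambda},$$
*where $C$ is an absolute constant. With probability at least $1-e^{-u}$, the following hold simultaneously.*

*(a) The $T$-active trajectories have at most $e^\Lambda$ patterns.*

*(b) For every $T$-active $X$ and every $t\ge\Lambda$, all perturbations of $X_t$ of size $e^{-\Lambda}$ preserve the pattern and decay exponentially.*

*(c) Every $T$-active trajectory converges exponentially to one of at most $e^\Lambda$ asymptotically stable periodic orbits. Its transient and period are at most $e^\Lambda$.*

Letting $u$ and $T$ run through the integers shows that almost surely every trajectory that is $T$-active for some $T$ converges to a stable periodic orbit.

### F. Optimality of the number of attractors

The order $N\ln N$ of the exponent in Theorem 1(c) cannot be lowered for the number of patterns or orbits. The reason is the familiar multiplicity of splay states (Wiesenfeld and Hadley, 1989). We check that these states survive the disorder.

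Take all-to-all coupling with $I_i=\sqrt N$, so that $\theta=1/(\sqrt N-1)$. Let $\sigma=N^{-5}$, $\tau_{ij}\in[\sigma,2\sigma]$ and $\theta|\varepsilon_{ij}|\in(2/N)[1,e^\sigma]$. Then $q_{ij}\in(2/N)[1,e^{3\sigma}]$. For large $N$, the network hypotheses of Theorem 1 hold with $C_0=5$, $q=2$ and $\kappa=\theta$.

Number the neurons modulo $N$ in any cyclic order. If they fire in this order, and each spike arrives before the next is sent, the spike times obey
$$e^{t_k}=(1+\theta)e^{t_{k-N}}+\sum_{l=1}^{N-1}q_{k,k-l}\,e^{t_{k-l}}.\tag{14}$$
For $q_{ij}=2/N$ this has the solution $t_k=kh$, where
$$(e^{Nh}-1)\Big(1-\frac{2/N}{e^h-1}\Big)=\theta-\frac2N .$$
The root has $e^h>1+2/N$, so the second factor is at most $\theta/2$. Hence $Nh\to2$, and $e^h-1-2/N$ is of order $N^{-3/2}$. Just before spike $k$, the variables $e^{v}$ of neurons $k+l+1$ and $k+l$ differ by $e^{(k+l)h}(e^h-1-2/N)$, for $0\le l\le N-2$. So every other neuron is scheduled at least $c'N^{-3/2}$ after neuron $k$, for a constant $c'>0$.

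For the actual $q_{ij}$, start (14) from $t_k=kh$, $k<0$. Up to a factor in $[1,e^{3\sigma}]$, each ratio $e^{t_k-kh}$ is an average of the preceding $N$ ratios, with all weights at least $c''/N$. Let $1+\chi$ be the quotient of the largest and the smallest ratio in a block of $N$ spikes. In the next block this quotient is at most $e^{3N\sigma}\big(1+(1-c''/N)\chi\big)$. Hence $\chi=O(N^2\sigma)=O(N^{-3})$ forever.

These errors and the delays are much smaller than $N^{-3/2}$. So (14) describes a true trajectory that keeps its cyclic order. Its inter-spike intervals are $2+o(1)$ and it has no volleys, so it is low-rate with $\nu=0.6$ and $\beta=0$. The $(N-1)!$ cyclic orders give different patterns and, almost surely, different stable periodic orbits.

## IV. Discussion

With small quenched disorder, the stability and eventual periodicity found by Jahnke et al. (2009) become quantitative theorems that need no model for the margins. In the setting of Theorem 1, the mechanism is a comparison of two rates. A synapse records at most two letters per spike of the fastest neuron, so the number of its possible words grows at most like $4^{\nu t}$. Perturbations decay almost like $e^{-(1-\beta)t}$. When the decay is faster, a polynomially small cell of initial states carries on average a bounded number of infinite patterns. Without volleys this requires $\nu<1/\ln4\approx0.72$ spikes per membrane time constant.

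Several restrictions remain. Like $T$-activity, condition (12) is a hypothesis on the trajectory. We verified it in Section III F, but we have not proved that typical trajectories of sparse random networks satisfy it. The theorems make no claim about exactly homogeneous networks, excitatory synapses or extended synaptic currents. The bound of Theorem 2 is the exponential of a polynomial in $N$ when $K/\lambda$ is bounded and $\Omega$ is polynomial, and it can be much larger otherwise. Finally, our example concerns the number of attractors. Whether the factor $\ln N$ is also needed for the length of transients is open.

## Appendix

### A. The contraction estimate (5)

Along a $T$-active trajectory, the parents of a spike are sent within a time $R$ before it, and their number is bounded. For initial changes of size at most $R$, the arguments of $F_i$ stay in a compact set up to translation. Hence all weights in (F1) are at least some $c>0$.

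For $t\ge R$, let $\mathcal J(t)$ be the smallest interval that contains the shifts of the spikes in $[t-R,t)$. It contains all later shifts and has length at most $2\eta$. Pick a spike $a_0$ in $[t,t+R)$. By activity and strong connectivity, every spike from time $t+NR$ on descends from $a_0$. For spikes before $t+(N+1)R$, the chain of descent has at most $k=(N+1)R/\min(T_{\min},\tau_{\min})$ links. The shift of $a_0$ thus enters each of their shifts with weight at least $c^k$. Therefore
$$|\mathcal J(t+(N+1)R)|\le(1-c^k)\,|\mathcal J(t)|,$$
and (5) follows.

### B. Proof of Theorem 2

Fix a family. Let $s$ be uniform on its whole cube of side $\sigma$, and assign no trajectories to values of $s$ outside the support of the disorder. The change of variables to $(s_i,T_i,\hat\tau_{ij})$ preserves volume, and each $T_i$ and $\hat\tau_{ij}$ ranges over an interval of length $2\sigma$. It therefore suffices to bound the failure probability in every family by $2^{-N-E}e^{-u}$.

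**1. Records.** Put $\eta=\min(1,\tau_{\min})/8$. Partition the initial stamps of $T$-active trajectories into $\exp(\Omega^{O(1)})$ cells of radius $\eta$. The *$L$-record* of a trajectory consists of its cell and the prefixes of its words before time $L$. For a cube $\mathcal B$, let $W(\mathcal B,L)$ be the set of $L$-records of $T$-active trajectories with $s\in\mathcal B$. Restarting at multiples of $L$ gives
$$|W(\mathcal B,kL)|\le|W(\mathcal B,L)|^k.\tag{15}$$
If two trajectories have the same $L$-record, all their spikes before time $L$ are common.

Choose $L_0\in[u\Omega^{C'},2u\Omega^{C'}]$ such that $e^{\lambda L_0}$ is an integer. Here $C'$ is an absolute constant, large enough for the estimates below. Put $L_k=3^kL_0$. The grids of cubes of side $\sigma e^{-\lambda L_k}\le\eta$ are nested. Let $\mathcal B_k$ be the cube of the $k$th grid that contains $s$, and put
$$h_k=\ln\max\{1,|W(\mathcal B_k,L_k)|\}.$$
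A prefix before time $L_0$ has at most $3L_0$ letters, so $h_0\le4EL_0$.

**2. Critical neurons.** Condition on $\mathcal B_k$, and write $L=L_k$, $h=h_k$ and $\Delta=Ae^{-2\lambda L}$. In this appendix, the *gaps of a spike* $a$ of neuron $i$ are the numbers $F_i(v;S_0)-x_b$, where $S_0\subset S_a$ and $b$ is a spike of a presynaptic neuron $j$ sent in $[t_a-R,t_a)$. They include the number $g$ of Lemma 1, in whichever of the two trajectories is $T$-active. By (5), an initial change within a cell changes a forced gap with $t_a\ge2L$ by at most $\Delta$.

Fix a representative trajectory for each record in $W(\mathcal B_k,3L)$. Call neuron $i$ *critical* for this record if, in the representative, some number $F_i(v;S_0)-x_b$ lies within $3\Delta$ of $w_{ij}(s)$. Here $a$ and $b$ range over all spikes of $i$ and of its presynaptic neurons $j$ before time $3L$, with $t_a\ge0$, and $S_0\subset S_a$.

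There are at most $L^2\exp(\Omega^{O(1)})$ such numbers. Since $w_{ij}(s)=\hat\tau_{ij}-s_i$, different neurons are critical independently. Each is critical with probability at most
$$L^2\exp(\Omega^{O(1)})\,\frac{6\Delta}{\sigma e^{-\lambda L}}\le\frac{e^{-\lambda L/2}}N .$$
By (15), the expected number of records with at least $m$ critical neurons is at most
$$\exp(3h-m\lambda L/2).\tag{16}$$
Comparison with the representative also shows:

* **(C)** If a $T$-active trajectory with parameters in $\mathcal B_k$ has a spike of $i$ in $[2L,3L)$ with a gap within $2\Delta$ of $w_{ij}(s)$, then $i$ is critical for its $3L$-record.

**3. Records with few critical neurons.** For each record in $W(\mathcal B_{k+1},3L)$, choose a trajectory with parameters in $\mathcal B_{k+1}$ that realizes it. We claim that the following data determine the record:

* the $2L$-record of this trajectory;
* the length and the last two letters of each prefix before time $3L$;
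* the set of critical neurons;
* the letters in $[2L,3L)$ on the synapses onto critical neurons.

Suppose that two different records share these data. A word has at most two letters in $[3L-1,3L)$, so some spike before time $3L-1$ is not common. All spikes before time $2L$ are common. The spike $a$ of Lemma 1 therefore satisfies $2L\le t_a<3L-1+4\eta<3L$.

The two values of $g$ differ by at most $\Delta$. Both values of $w_{ij}$ are within $\sigma e^{-3\lambda L}\le\Delta$ of $w_{ij}(s)$. By Lemma 1(ii) and (C), neuron $i$ is critical. Then the data determine the prefix of $\omega_{ij}$, which contradicts Lemma 1(i). This proves the claim.

Each prefix has at most $7L$ letters, of which at most $3L$ lie in $[2L,3L)$. So the number of records in $W(\mathcal B_{k+1},3L)$ with fewer than $m$ critical neurons is at most
$$e^{2h}\,(32L)^E\,2^N\,e^{3LK(m-1)}.\tag{17}$$

**4. Iteration.** Suppose that $h\ge\lambda L/12$, and take $m=1+\lfloor h/(6KL)\rfloor$. By the choice of $L_0$, we have $(32L)^E2^N\le e^{h/4}$. So (17) is at most $e^{11h/4}$. By (16) and Markov's inequality, except with probability $e^{-\lambda L/4}$ the remaining records number at most
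$$\exp(3h-m\lambda L/4)\le\exp\big(3h-\lambda h/(24K)\big).$$
Since $\lambda h/(48K)\ge\ln2$, adding the two bounds gives
$$\frac{h_{k+1}}{L_{k+1}}\le\Big(1-\frac\lambda{144K}\Big)\frac{h_k}{L_k}.$$

Unless one of these steps fails, we reach $h_k<\lambda L_k/12$ at some $k\le1+(144K/\lambda)\ln(48E/\lambda)$. Stop at the first such $k$. Then $L=L_k\le u\,\Omega^{O(K/\lambda)}$. By (16) with $m=1$, no record has a critical neuron, except with probability $e^{-\lambda L/4}$. The total failure probability is at most
$$\sum_ke^{-\lambda L_k/4}\le2^{-N-E}e^{-u}.$$

**5. Conclusion.** Assume that no step has failed, and consider the network with parameters $s$. Apply (C) to all restarts of a $T$-active trajectory. Every gap of every spike at a time $t_a\ge2L$ is then more than $2\Delta$ away from its $w_{ij}$.

If two $T$-active trajectories had the same $2L$-record and different patterns, Lemma 1 would give such a gap within $\Delta$ of $w_{ij}$. Hence the number of patterns is $M\le e^{2h}\le e^L$, which proves (a).

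For $t\ge2L$, the gaps of $X_t$ are gaps of $X$. A perturbation of size $\Delta\le\tau_{\min}/8$ changes each of them by at most $2\Delta$. By Lemma 1 it preserves the pattern, and by (5) it decays. Since $\Delta\ge e^{-2L}$, this proves (b).

Finally, two of $X_0,X_T,\dots,X_{MT}$ have the same pattern. Lemma 2 gives a stable periodic limit with transient at most $MT$ and period at most $MT+R$. By (5), equal patterns give the same limit orbit. This proves (c). ∎
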